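# What does the single-loop estimator of moment independent importance measures estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-loop estimator of Borgonovo's index $\delta_i$ can stabilize far from $\delta_i$, as Derennes, Morio and Simatos observed numerically. We identify its limit. Under mild regularity conditions on the densities and growth conditions on the possibly data-driven bandwidths, it converges almost surely to $\delta_i-m_i/2$, where $m_i$ is the mass that the product of the marginals puts outside the joint support. This mass is positive for every continuous model with bounded inputs and finitely many maximizers. Drawing new points from the kernel estimate gives the same limit unless their number is exponentially large in the inverse squared bandwidth. For a Gaussian pair with correlation $0<|\rho|<1$ the estimator is consistent, and we obtain its error with exact constants. Over a wide class of bandwidths the best rate is $N^{-(1-|\rho|)/(2-|\rho|)}$, up to a logarithm. A one-sided variant with the same cost is strongly consistent for every joint density and reaches $N^{-1/2}\ln N$ in the Gaussian case.

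*Keywords:* importance measures, Monte–Carlo simulation, kernel density estimation, missing mass, importance sampling.

## 1. Introduction

Global sensitivity analysis ranks the random inputs of a model by their influence on its output. Borgonovo's index [1] measures this influence on the whole output distribution. The single-loop method of Wei, Lu and Yuan [2] estimates all these indices from one sample of $N$ model runs, by averaging a ratio of kernel density estimates over that sample.

Derennes, Morio and Simatos [3] found that this method returns about $0.33$ for an index equal to $0.54$ in a sum of two Gaussian inputs, with a coefficient of variation close to $1\%$. They suggested two causes: the sample is used twice, and it covers the integration domain poorly. They left consistency open and proposed an importance sampling estimator instead. Their experiment suggests a further question. A statistic this stable appears to measure something, so *which quantity does the single loop compute, and what determines its gap to the index?*

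We show that the gap is half of a missing mass. In bounded models this mass typically does not vanish, and the estimator is inconsistent. In Gaussian models it vanishes at a rate governed by the correlation. The example of [3] is in fact a consistent case, in which the usual bandwidths give an error of order $N^{-0.058}$ up to a logarithm.

The closest general results exclude this phenomenon by assumption. Moon, Sricharan and Hero [4] expand the bias of kernel estimators of this form when the joint density is bounded below on the product of the marginal supports. Delyon and Portier [5] study averages weighted by an inverse kernel estimate when the density is bounded below on the support of the integrand. Neither condition holds in the examples below. Gao, Ver Steeg and Galstyan [6] showed that nearest neighbor methods underestimate mutual information under strong dependence. Lo Piano et al. [7] recently found the limits of some grid occupancy statistics, and our missing mass also appears there, as the limit for coarse grids. To our knowledge, neither the limit nor the error rate of the single-loop estimator was known.

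Section 2 fixes the notation. Section 3 gives the limit and the exact Gaussian error. Section 4 treats the importance sampling estimator of [3], Section 5 contains examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Borgonovo's moment independent importance measure

Let $Y=\Phi(X)$ with $X=(X_1,\dots,X_d)$, where the inputs may be dependent. Fix $i$ and assume that $Z=(X_i,Y)$ has a density $p$. Let $q(x,y)=f_{X_i}(x)f_Y(y)$, and let $P$ and $Q$ be the corresponding laws. Borgonovo's index is

$$\delta_i=\frac12\int|p-q|=\int(p-q)_+=\int(q-p)_+ .$$

Let $S$ be the closed support of $P$, let $d_S$ be the distance to $S$, and define the *missing mass*

$$m_i=Q(\mathbb R^2\setminus S)\in[0,\delta_i].$$

We always have $q>0$ almost everywhere on $\{p>0\}$, but $p$ may vanish where $q$ does not. With $r=q/p$, this gives

$$\mathbb E\,(1-r(Z))_+=\delta_i,\qquad \frac12\,\mathbb E\,|r(Z)-1|=\delta_i-\frac12Q(p=0).\tag{1}$$

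The first identity is a standard representation of total variation, see for instance [8, Lemma 1]. The single-loop method rests on the second one without its last term [3, Eq. (3)].

## 3. Limit and error of the single-loop estimator

### 3.1. The single-loop Monte–Carlo simulation

**Step SL1.** Run the model $N$ times to obtain i.i.d. copies $Z^k=(X_i^k,Y^k)$ of $Z$.

**Step SL2.** With $K$ the standard normal density, set

$$\hat f_Y(y)=\frac1{Nh}\sum_{k=1}^NK\Big(\frac{y-Y^k}h\Big),\qquad \hat p(x,y)=\frac1{Nh_1h_2}\sum_{k=1}^NK\Big(\frac{x-X_i^k}{h_1}\Big)K\Big(\frac{y-Y^k}{h_2}\Big),$$

and $\hat q(x,y)=f_{X_i}(x)\hat f_Y(y)$.

**Step SL3.** With $R_k=\hat q(Z^k)/\hat p(Z^k)$, return $\hat\delta_i^{SL}=\frac1{2N}\sum_k|R_k-1|$.

Our analysis uses the decomposition

$$\hat\delta_i^{SL}=\hat\delta_i^+-\frac12(1-\hat M),\qquad \hat\delta_i^+=\frac1N\sum_k(1-R_k)_+,\qquad \hat M=\frac1N\sum_kR_k.\tag{2}$$

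We call $\hat\delta_i^+$ the *one-sided estimator*. It uses the same ratios $R_k$ and always lies in $[0,1]$. Throughout,

$$b^2=\frac{h_1^2+h_2^2}2,\qquad n=Nh_1h_2 .$$

### 3.2. Theoretical properties of $\hat\delta_i^{SL}$

The bandwidths may depend on the sample, and conditions on them are understood almost surely. We use three assumptions.

- **(A1)** $h,h_1,h_2\to0$, $Nh\to\infty$ and $n\to\infty$.
- **(A2)** Each density $f\in\{f_{X_i},f_Y\}$ is almost everywhere continuous and satisfies $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}f<\infty$. Moreover, $h_1h_2\ln N/h\to0$.
- **(A3)** $Q(S\cap\{p=0\})=0$.

The sum in (A2) is finite for a bounded density with compact support or monotone tails. Assumption (A3) holds when the boundary of $\{p>0\}$ has zero area. The usual orders $h\asymp N^{-1/5}$ and $h_1,h_2\asymp N^{-1/6}$ meet, for large $N$, all the bandwidth conditions of this section.

Identity (1) does not by itself give the limit. The ratios $R_k$ are unbounded, and a few points near the boundary of $S$ might recover the missing mass. The following deterministic inequality, proved by a form of Schur's test, rules this out.

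**Lemma 1.** *Let $\phi>0$ be integrable on $\mathbb R^2$ with $\ln\phi$ $\Lambda$-Lipschitz. For arbitrary points $Z^1,\dots,Z^N$ and arbitrary bandwidths,*

$$\frac1N\sum_{k=1}^N\frac{\phi(Z^k)}{\hat p(Z^k)}\le e^{\Lambda b}\int\phi .$$

*Proof.* Let $J$ be the centered Gaussian density with covariance $\frac12\mathrm{diag}(h_1^2,h_2^2)$, and let $J_k=J(\cdot-Z^k)$. In $L^2(\mathbb R^2)$ we have $\sum_j\langle J_j,J_k\rangle=N\hat p(Z^k)=:1/w_k$. Put $c_k=\langle J_k,\sqrt\phi\rangle$ and $\Sigma=\sum_kw_kc_k^2$. Since $2w_jc_jw_kc_k\le w_j^2c_j^2+w_k^2c_k^2$,

$$\Big\|\sum_kw_kc_kJ_k\Big\|_2^2\le\sum_kw_k^2c_k^2\sum_j\langle J_j,J_k\rangle=\Sigma .$$

Hence $\Sigma=\langle\sqrt\phi,\sum_kw_kc_kJ_k\rangle\le(\Sigma\int\phi)^{1/2}$, so $\Sigma\le\int\phi$. Finally $\int|z|J(z)\,dz\le b$, and Jensen's inequality gives $c_k^2\ge e^{-\Lambda b}\phi(Z^k)$. ∎

Our first main result is proved in Appendix A.

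**Proposition 2.** *The following statements hold almost surely.*

1. *Under (A1), for every density $p$, we have $\hat\delta_i^+\to\delta_i$ and $\liminf\hat\delta_i^{SL}\ge\delta_i-\frac12Q(p=0)$.*
2. *Under (A1) and (A2), $\limsup\hat\delta_i^{SL}\le\delta_i-\frac12m_i$.*
3. *Under (A1), (A2) and (A3),*
$$\hat\delta_i^{SL}\longrightarrow\delta_i-\frac{m_i}2\qquad\text{and}\qquad 1-\hat M\longrightarrow m_i .$$

Under the three assumptions, the limit lies in $[\delta_i/2,\delta_i]$, and the estimator is consistent exactly when $m_i=0$. This fails for a large class of bounded models.

**Corollary 3.** *Assume that:*

1. *(A1) and (A2) hold;*
2. *$X$ has compact support, on which $\Phi$ is continuous;*
3. *on this support, $\Phi$ has finitely many maximizers or finitely many minimizers.*

*Then $m_i>0$ and $\limsup\hat\delta_i^{SL}<\delta_i$ almost surely.*

*Proof.* Consider the case of maximizers. By compactness, $S$ is the image of the support of $X$ under $x\mapsto(x_i,\Phi(x))$. The support of $X_i$ is infinite, so it contains a value $t$ that is not the $i$th coordinate of a maximizer. The point $(t,\max\Phi)$ belongs to the support of $Q$ but not to the closed set $S$. Thus $m_i>0$, and Proposition 2 applies. ∎

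### 3.3. Exact error in the Gaussian case

Let $(X_i,Y)$ be Gaussian. Affine changes of each variable, applied also to the bandwidths, leave the estimators unchanged. We may therefore assume standard marginals and a correlation $\rho\ge0$. For $0<\rho<1$, let $a=1-\rho$, $\chi=\operatorname{sgn}(p-q)$ and $\operatorname{Ein}(t)=\int_0^t(1-e^{-x})\,dx/x$. With $\Delta$ the Laplacian, define

$$A_0=-\frac14\int q\chi\,\frac{\Delta p}p,\qquad A_1=-\frac14\int q\chi\,(y^2-1),$$

$$B=\frac{\Gamma(1+a)\,(1-\rho^2)^{(1+a)/2}}{\sqrt{8\pi\rho}}\int_0^\infty\frac{\operatorname{Ein}'(t)-e^{-t}}{\operatorname{Ein}(t)^{1+a}}\,dt .$$

The last integral is finite and positive. The next result is proved in Appendix B.

**Proposition 4.** *Assume that:*

1. *$(X_i,Y)$ is Gaussian with standard marginals and correlation $\rho\in(0,1)$;*
2. *the possibly data-driven bandwidths satisfy (A1), $h_1h_2/h\to0$ and $h\le b$.*

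*Then $A_0>A_1\ge0$, and*

$$\frac{\delta_i-\hat\delta_i^{SL}}{e_N}\longrightarrow1\ \text{ in probability},\qquad e_N=A_0b^2-A_1h^2+\frac{B}{n^{1-\rho}\sqrt{\ln n}}.\tag{3}$$

*For deterministic bandwidths, the bias is equivalent to $-e_N$ and the standard deviation is $O(N^{-\gamma}e_N)$ for some $\gamma=\gamma(\rho)>0$. For all bandwidths as in 2, the one-sided estimator satisfies, almost surely,*

$$\hat\delta_i^+-\delta_i=O\Big(b^2+\frac{(\ln n)^2}n+\sqrt{\frac{\ln N}N}\Big).\tag{4}$$

The smoothing term $A_0b^2-A_1h^2$ and the missing mass term in (3) have the same sign, so they cannot cancel. Since $b^2\ge n/N$ and $\ln n\le\ln N$, minimizing over $n$ shows that every bandwidth rule in this class satisfies

$$e_N\ge c\,N^{-\frac{1-\rho}{2-\rho}}(\ln N)^{-\frac1{2(2-\rho)}}$$

for some $c>0$ and all large $N$. A suitable choice with $h=h_1=h_2$ attains this order. In contrast, (4) is $O(N^{-1/2}\ln N)$ for $h=h_1=h_2=N^{-1/4}\sqrt{\ln N}$, for every $\rho\in(0,1)$.

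The proposition also explains why replications do not reveal the error: the standard deviation is smaller than the bias by a power of $N$.

## 4. Importance sampling estimator

The scheme of [3] replaces Step SL3 by $N'$ new i.i.d. draws $U^k$ from a density $g$, which may depend on the model runs:

$$\hat\delta_i^{IS,g}=\frac1{2N'}\sum_{k=1}^{N'}\frac{|\hat q-\hat p|(U^k)}{g(U^k)} .$$

The choice $g=\hat p$ is the single loop without reuse of the sample. It is consistent when first $N'\to\infty$ and then $N\to\infty$ [3, Proposition 2]. The next result shows how large $N'$ must be for this iterated limit to be relevant.

**Proposition 5.** *Assume (A1), and let $N'=N'(N)\to\infty$.*

1. *For every density $p$, $\hat\delta_i^{IS,\hat q}\to\delta_i$ in probability.*
2. *Suppose that $h_1^2\ln N'$ and $h_2^2\ln N'$ both tend to a constant $\tau\in[0,\infty]$. If $\tau=0$, assume also (A3). Then*
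$$\hat\delta_i^{IS,\hat p}\longrightarrow\delta_i-\frac12\,Q\big(d_S>\sqrt{2\tau}\big)\quad\text{in probability.}$$

The first part of the proof is a weak law for triangular arrays. Related criteria for the consistency of importance sampling are given in [9, 10].

*Proof.* Condition on the model runs. By Lemma 7 in Appendix A, we may assume that $\hat p\to p$ and $\hat q\to q$ in $L^1$. We may also assume that all $Z^k$ lie in $S$ and that their empirical measure $P_N$ converges weakly to $P$. Put $s=|p-q|/2$ and $\hat s=|\hat p-\hat q|/2$. The conditional Laplace transform of $\hat\delta_i^{IS,g}$ at $t>0$ is

$$\Big(1-\frac{I_N}{N'}\Big)^{N'},\qquad I_N=\int N'g\,\big(1-e^{-t\hat s/(N'g)}\big).$$

Replacing $\hat s$ by $s$ changes $I_N$ by at most $t\|\hat s-s\|_1\to0$, and the new integrand is at most $ts$. Suppose that $N'g\to\infty$ on a set $\mathcal G$ and $N'g\to0$ outside it, in measure with respect to $s(z)\,dz$. Dominated convergence gives $I_N\to t\int_{\mathcal G}s$, so the estimator tends to $\int_{\mathcal G}s$ in probability.

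For $g=\hat q$ we can take $\mathcal G=\mathbb R^2$, since $q>0$ almost everywhere on $\{s>0\}$. This proves the first claim.

Now let $g=\hat p$. If $\varrho>\sqrt{2\tau}$, then

$$N'\int_{\{d_S>\varrho\}}\hat p\le N'\exp\Big(-\frac{\varrho^2}{2\max(h_1,h_2)^2}\Big)\to0 .$$

If $d_S(z)<\varrho<\sqrt{2\tau}$, the open ball $\mathcal B$ with center $z$ and radius $\varrho$ has $P(\mathcal B)>0$, and

$$N'\hat p(z)\ge\frac{N'P_N(\mathcal B)}{2\pi h_1h_2}\exp\Big(-\frac{\varrho^2}{2\min(h_1,h_2)^2}\Big)\to\infty .$$

For $\varrho>0$ the set $\{d_S=\varrho\}$ has zero area. Indeed, each of its points lies on the boundary of an open ball disjoint from it, so it has no density point. For $\tau>0$ we can therefore take $\mathcal G=\{d_S\le\sqrt{2\tau}\}$. The same choice works for $\tau=0$, by (A3) and $\hat p\to p$. Outside $\mathcal G$ we have $s=q/2$ almost everywhere, which gives the limit. ∎

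For example, under (A3) and with $h_1,h_2\asymp N^{-1/6}$, new draws from $\hat p$ give the limit $\delta_i-m_i/2$ whenever $\ln N'=o(N^{1/3})$. The inconsistency thus comes from poor coverage, the second cause suggested in [3].

## 5. Examples

Unless stated otherwise, the bandwidths have the usual orders. The inputs are independent in all three examples.

### 5.1. Example 1: the Gaussian toy case

As in [3], let $Y=X_1+X_2$ with centered Gaussian inputs of variances $1$ and $5$. The correlations with $Y$ are $\sqrt{1/6}$ and $\sqrt{5/6}$. By Proposition 4, the single-loop error has order $N^{-1/3}$ for $X_1$ and order $N^{-0.058\ldots}/\sqrt{\ln N}$ for $X_2$. For $X_2$, no bandwidths covered by that proposition improve the exponent beyond $0.080\ldots$. The one-sided error is $O(N^{-1/3})$ for both inputs.

### 5.2. Example 2: uniform inputs

Let $Y=X_1+X_2$ with inputs uniform on $[0,1]$. Then $p=1$ on the parallelogram $S$, and $q\le1$. Hence $\delta_i=m_i=1-\int f_Y^2=1/3$. The single-loop estimator converges to $1/6$, exactly half of the index.

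### 5.3. Example 3: a reversed ranking

Let $Y=tX_1+X_2$, with $t>0$, $X_1$ standard normal and $X_2$ uniform on $[-1,1]$. Assumptions (A2) and (A3) hold for both inputs, with $m_1>0$ and $m_2=0$. The quantities $\delta_1$, $\delta_2$ and $m_1$ are continuous in $t$, by Scheffé's lemma.

As $t\to0$, Scheffé's lemma gives $\delta_1\to0$, and the event $\{|Y-X_2|\le\sqrt t\}$ shows that $\delta_2\to1$. Dividing $Y$ by $t$ gives the opposite limits as $t\to\infty$. Thus $\delta_1-\delta_2$ has a largest zero $t_0$, and $0<\delta_1-\delta_2<m_1/2$ for $t$ slightly above $t_0$. For these models, the single loop almost surely ranks the two inputs in the wrong order for all large $N$.

## 6. Conclusion

Under (A1)–(A3), the single-loop method estimates $\delta_i-m_i/2$. In the Gaussian case $m_i=0$, but the region where $np$ is of order one or less acts as a slowly shrinking missing set. Replacing $\frac12|R_k-1|$ by $(1-R_k)_+$ removes both effects at no cost.

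The exact error is proved only for Gaussian pairs. Our bandwidth conditions are hypotheses on the selector, and we have not verified them for the diffusion selector used in [3].

## Appendix A. Proof of Proposition 2

In both appendices, expectations and variances are computed with the bandwidths held fixed. Constants $c,C>0$ may change from line to line, and $\ell_N$ denotes a quantity of the form $C(\ln N)^C$. For $\alpha\in\{0,1\}^3$, $\partial^\alpha$ is the corresponding mixed derivative in $(\ln h,\ln h_1,\ln h_2)$.

Call $\psi:(0,\infty)\to\mathbb R$ *admissible* if it is bounded and $\psi\circ\exp$ is Lipschitz, and set $T_\psi=N^{-1}\sum_k\psi(R_k)$. We use the McDiarmid and Efron–Stein inequalities [11].

**Lemma 6.**

1. *Let $T$ be $T_\psi$ with $\psi$ admissible, or $\|\hat p-p\|_1$, or $\|\hat f_Y-f_Y\|_1$. Then $\operatorname{Var}T\le C/N$, and almost surely*
$$\sup_{(h,h_1,h_2)\in[1/N,1]^3}|T-\mathbb ET|=O\big(\sqrt{\ln N/N}\big).$$
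2. *For all bandwidths and all $\alpha\in\{0,1\}^3$, $\operatorname{Var}(\partial^\alpha\hat M)\le\ell_N\,\mathbb ER_1^2/N$.*

*Proof.* Let $z_{kj}=\big((X_i^k-X_i^j)/h_1,\,(Y^k-Y^j)/h_2\big)$ and

$$D_k=\sum_je^{-|z_{kj}|^2/2}\ge1,\qquad \pi_{kj}=e^{-|z_{kj}|^2/2}/D_k .$$

Define $D_k'$ and $\pi_{kj}'$ in the same way from $z_{kj}'=(Y^k-Y^j)/h$. Then

$$R_k=\sqrt{2\pi}\,\frac{h_1h_2}h\,f_{X_i}(X_i^k)\,\frac{D_k'}{D_k}.$$

The numbers $\theta_{kj}=(1+|z_{kj}|^4)\pi_{kj}+(1+|z'_{kj}|^4)\pi'_{kj}$ satisfy

$$\sum_k\theta_{kj}\le C,\qquad\sum_j\theta_{kj}\le C(\ln N)^2.\tag{A.1}$$

The first bound is a covering argument as in [12]. Fix $j$ and partition the plane into unit squares. If a square contains $L$ of the points $z_{kj}$, then $D_k\ge L/e$ for each of them. These points together contribute at most $e$ times the supremum of $(1+|z|^4)e^{-|z|^2/2}$ on the square, and these suprema are summable. For the second bound, the terms with $|z_{kj}|^2\le4\ln N$ contribute $O((\ln N)^2)$ because $\sum_j\pi_{kj}=1$, and the others contribute $O(1)$. The primed terms are treated in the same way.

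For $k\ne j$, deleting $Z^j$ from $D_k$ and $D'_k$ turns $R_k$ into

$$R_k^{(j)}=R_k\,\frac{1-\pi'_{kj}}{1-\pi_{kj}},\qquad\text{where }\pi_{kj},\pi'_{kj}\le\frac12 .$$

Thus $|\ln R_k^{(j)}-\ln R_k|\le2\theta_{kj}$. By (A.1), changing one observation changes $T_\psi$ by at most $C/N$. Moreover, $|\partial^\alpha D_k|\le\ell_ND_k$ and $|\partial^\alpha D'_k|\le\ell_ND'_k$, so $T_\psi$ is $\ell_N$-Lipschitz in the log-bandwidths. The two $L^1$ norms have the same two properties, since the kernel has mass one and is Lipschitz in $L^1$ as a function of its log-bandwidths.

Bounded differences give the variance bound. Now apply McDiarmid's inequality on a grid of mesh $1/N$ in the log-bandwidths, which has $O((N\ln N)^3)$ points. A union bound and the Borel–Cantelli lemma complete the first claim.

For the second claim, Leibniz's rule gives $|\partial^\alpha R_k|\le\ell_NR_k$ and $|\partial^\alpha\pi_{kj}|+|\partial^\alpha\pi'_{kj}|\le\ell_N\theta_{kj}$. Hence $|\partial^\alpha(R_k^{(j)}-R_k)|\le\ell_NR_k\theta_{kj}$. The statistic $N^{-1}\sum_{k\ne j}R_k^{(j)}$ does not depend on $Z^j$, so the Efron–Stein inequality yields

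$$\operatorname{Var}(\partial^\alpha\hat M)\le\frac{\ell_N}{N^2}\,\mathbb E\sum_j\Big(R_j+\sum_kR_k\theta_{kj}\Big)^2\le\frac{\ell_N}{N^2}\,\mathbb E\sum_kR_k^2 .$$

The last step uses the Cauchy–Schwarz inequality and (A.1). ∎

**Lemma 7.** *Under (A1), almost surely, $\hat p\to p$ and $\hat q\to q$ in $L^1$. For each admissible $\psi$, $T_\psi\to\mathbb E\psi(r(Z))$ almost surely.*

The $L^1$ statement is classical for a scalar bandwidth [13].

*Proof.* By Lemma 6, it suffices to prove convergence of the expectations along every deterministic bandwidth sequence satisfying (A1). Let $\bar p=\mathbb E\hat p$, so that $\bar p\to p$ in $L^1$. Given $Z^1=z$, the variable $\hat p(z)$ has mean within $1/(2\pi n)$ of $\bar p(z)$ and variance at most $\bar p(z)/(2\pi n)$. Hence $\hat p(Z^1)\to p(Z^1)>0$ in probability. Similarly $\hat f_Y(Y^1)\to f_Y(Y^1)$, and so $\mathbb E\psi(R_1)\to\mathbb E\psi(r(Z))$.

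For $Z$ independent of the sample, the same bounds give $\mathbb E\|\hat p-p\|_1=2\,\mathbb E(1-\hat p(Z)/p(Z))_+\to0$. The argument for $\hat f_Y$ is identical. ∎

We now prove Proposition 2. Taking $\psi(x)=(1-x)_+$ gives $\hat\delta_i^+\to\delta_i$ by (1). Taking $\psi(x)=\min(x,L)$ and letting $L\to\infty$ gives $\liminf\hat M\ge Q(p>0)$. With (2), this proves statement 1.

For statement 2 we use the relative Vapnik–Chervonenkis inequality [14, Theorem 5.1]. If $P_Y$ is the law of $Y$ and $P_{Y,N}$ its empirical version, then, with $I$ ranging over intervals,

$$\mathbb P\Big(\exists I:\ P_{Y,N}(I)-P_Y(I)>t\sqrt{P_{Y,N}(I)}\Big)\le4(2N+1)^2e^{-Nt^2/4}.$$

Take $t^2=16\ln N/N$ and fix $\varepsilon\in(0,1)$. Almost surely, for large $N$ and all $I$,

$$(1-\varepsilon)P_{Y,N}(I)\le P_Y(I)+\frac{4\ln N}{\varepsilon N}.$$

The superlevel sets of $K$ are intervals. Integrating over them gives, for all $y$ and $h$,

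$$(1-\varepsilon)\hat f_Y(y)\le\int f_Y(y+ht)K(t)\,dt+\frac{C\ln N}{\varepsilon Nh}.\tag{A.2}$$

For each marginal density $f$, let $f^\Lambda(x)=\sup_{x'}f(x')e^{-\Lambda|x-x'|}$. Its logarithm is $\Lambda$-Lipschitz. By (A2), it is integrable and decreases to $f$ almost everywhere as $\Lambda\to\infty$. The function

$$\phi_\Lambda(x,y)=f_{X_i}^\Lambda(x)\,f_Y^\Lambda(y)\,e^{-\Lambda d_S(x,y)}$$

therefore has a $3\Lambda$-Lipschitz logarithm, and $\int\phi_\Lambda\to Q(S)$.

The integral in (A.2) is at most $(1+o(1))f_Y^\Lambda(y)$, uniformly in $y$. Since $Z^k\in S$ and $\hat p(Z^k)\ge1/(2\pi n)$,

$$(1-\varepsilon)\hat M\le\frac{1+o(1)}N\sum_k\frac{\phi_\Lambda(Z^k)}{\hat p(Z^k)}+\frac{C\|f_{X_i}\|_\infty\,h_1h_2\ln N}{\varepsilon h}.$$

Lemma 1 and (A2) give $(1-\varepsilon)\limsup\hat M\le\int\phi_\Lambda$. Letting $\varepsilon\to0$ and $\Lambda\to\infty$ yields $\limsup\hat M\le Q(S)$, which proves statement 2. Under (A3) we have $Q(S)=Q(p>0)$, and statement 3 follows. ∎

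## Appendix B. Proof of Proposition 4

Constants may now depend on $\rho$. Write

$$\epsilon_n=\frac{n^{-a}}{\sqrt{\ln n}},\qquad \nu=2\pi n,\qquad \lambda(z)=\nu p(z),\qquad \eta=\frac{h_1h_2}h,\qquad\kappa=\frac{1-\rho}{1+\rho}.$$

Under $Q$, the coordinates $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$ are independent standard normal variables, and $p=p(0)\exp(-(v^2+\kappa u^2)/(2a))$. Under $P$, the variable $p(Z)$ is uniform on $(0,p(0))$. The bandwidths are deterministic until Step 6.

**Step 1: signs of the constants.** We have $\ln(p/q)=\frac\rho{2a}(v_0^2-v^2)$, where $v_0=(c_\rho+\kappa u^2)^{1/2}$ and $c_\rho>0$. Since $\mathbb E_Q\ln(p/q)\le0$, it follows that $\mathbb E_Qv_0^2\le1$. Gaussian integration by parts gives

$$\sigma_u:=\mathbb E_Q[\chi(u^2-1)]=4\,\mathbb E_Q\Big[K(v_0)\frac{\kappa u^2}{v_0}\Big],\qquad \sigma_v:=-\mathbb E_Q[\chi(v^2-1)]=4\,\mathbb E_Q[K(v_0)v_0].$$

Thus $0\le\sigma_u\le\sigma_v$. As $\chi$ is even in $u$ and in $v$, we get $A_1=(\sigma_v-\sigma_u)/8\ge0$. Using $|t|K(t)\le1/4$, we also have

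$$\sigma_v-\mathbb E_Q\chi=1-2\,\mathbb E_Q\int_{-v_0}^{v_0}t^2K(t)\,dt\ge1-\frac12\mathbb E_Qv_0^2\ge\frac12 .$$

Put $c_u=(1+\rho)^{-2}-\frac12$, $c_v=(1-\rho)^{-2}-\frac12$ and $\Theta=\rho(c_v-c_u)>0$. Computing $\Delta p/p$ gives

$$4(A_0-A_1)=c_v\sigma_v-c_u\sigma_u-\Theta\,\mathbb E_Q\chi .$$

Now $c_v-c_u\ge\Theta$, and $c_v-\Theta=\frac1{1-\rho}-\frac12+\frac\rho{(1+\rho)^2}>0$. Whatever the sign of $c_u$, we obtain $c_v\sigma_v-c_u\sigma_u\ge\Theta\sigma_v$. Hence $A_0-A_1\ge\Theta/8$, and $e_N\asymp b^2+\epsilon_n$.

**Step 2: local estimates.** Let $\bar p$, $\bar f_Y$ and $\bar q$ be the expectations of $\hat p$, $\hat f_Y$ and $\hat q$, which are Gaussian densities. Put $\bar r=\bar q/\bar p$ and $w=p\bar r$. The logarithms of $w$ and $\bar q$ are quadratic polynomials in $z$. Their coefficients are smooth in $(h^2,h_1^2,h_2^2)$ and equal those of $\ln q$ at zero. Taylor's formula gives, uniformly in $z$,

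$$w=q(1-G)+O\big(b^4e^{-|z|^2/4}\big),\qquad |qG|+|\bar q-q|\le Cb^2e^{-|z|^2/4},\tag{B.1}$$

where $G=\frac12\big(h_1^2\,\partial_x^2p/p+h_2^2\,\partial_y^2p/p-h^2(y^2-1)\big)$.

Write $\mathbb E_z$ and $\|\cdot\|_m$ for the expectation and the $L^m$ norm given $Z^1=z$. Set

$$\mu=\nu\bar p(z),\qquad\mu'=\sqrt{2\pi}Nh\bar f_Y(y),\qquad\omega=\mu/D_1,\qquad\xi=D_1'/\mu',$$

so that $R_1=\bar r\,\xi\omega$. Since $\bar p\ge cp$ and $\bar f_Y\ge cf_Y\ge cp$, we have $\mu\ge c\lambda$ and $\mu'\ge c\lambda/\eta$.

The variable $D_1-1$ is a sum of $N-1$ i.i.d. variables in $[0,1]$ with mean $\mu/N$. Hence $\mu\le\mathbb E_zD_1\le\mu+1$ and $\|D_1-\mu\|_4\le C\sqrt{1+\mu}$. The same bounds hold for $D'_1$ with $\mu'$.

Let $V$ be one more independent summand, so that $D_1\ge D_1-1+V$. Chernoff's bound gives $\mathbb P_z(D_1\le\mu/2)\le e^{-\mu/8}$, and therefore $\|1/D_1\|_4\le C/(1+\mu)$. By exchangeability, $\mathbb E_z\omega=N\,\mathbb E_z[V/D_1]\le1$. Together with Jensen's and Hölder's inequalities, these facts give

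$$0\le1-\mathbb E_z\omega\le\frac1{1+\mu},\qquad\|\omega\|_4\le C,\qquad\|\omega-1\|_2\le\frac C{\sqrt{1+\mu}} .\tag{B.2}$$

Where $\lambda\ge1$, we have $|\mathbb E_z\xi-1|\le C\eta/\lambda$ and $\|\xi-1\|_4\le C\sqrt{\eta/\lambda}$. Consequently

$$|\mathbb E_z(\xi-1)\omega|\le\frac{C\sqrt\eta}\lambda,\qquad|\mathbb E_z\xi\omega-1|+\|\xi\omega-1\|_2^2\le\frac C\lambda .\tag{B.3}$$

Where $\lambda<1$, we use instead $w\omega\le\bar q\lambda$ and $\mathbb E_z|\xi-1|\le C(\eta/\lambda+\sqrt{\eta/\lambda})$. Since $w\le C\bar q$, in both cases

$$w\,|\mathbb E_z(\xi-1)\omega|\le C\sqrt\eta\,\frac{\bar q}{1+\lambda}.\tag{B.4}$$

**Step 3: the missing mass term.** The use of regular variation here is in the spirit of Karlin's work on occupancy problems [15]. Polar coordinates and Laplace's method give, as $t\to0$,

$$F(t):=Q(p\le t)=\frac1{2\pi}\int_0^{2\pi}\Big(\frac t{p(0)}\Big)^{a/(\cos^2\vartheta+\kappa\sin^2\vartheta)}d\vartheta\sim\frac{(t/p(0))^a}{\sqrt{\pi a(1-\kappa)\ln(1/t)}} .\tag{B.5}$$

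Thus $F(1/\nu)\asymp\epsilon_n$ and $Q(\lambda\le x)/F(1/\nu)\to x^a$ for each $x>0$. Fix $a'\in(a,1)$. Formula (B.5) and $F\le1$ also give $Q(\lambda\le x)\le Cx^{a'}F(1/\nu)$ for $x\ge1$ and large $\nu$. Hence, for $L>1$,

$$\int\frac q{1+\lambda}=O(\epsilon_n),\qquad\limsup_N\frac1{\epsilon_n}\int_{\{\lambda\notin[1/L,L]\}}\frac q{1+\lambda}\le C(L^{-a}+L^{a'-1}).\tag{B.6}$$

We claim that

$$\int q\,(1-\mathbb E_z\omega)\,dz=2B\epsilon_n+o(b^2+\epsilon_n).\tag{B.7}$$

Passing to subsequences, we may assume that $b^2\ln n$ is either bounded away from zero or tends to zero. In the first case $\epsilon_n=o(b^2)$, and (B.2) and (B.6) give the claim.

In the second case, take any points $z_N$ with $\lambda(z_N)\to x\in(0,\infty)$, so that $|z_N|=O(\sqrt{\ln n})$. With $H=\mathrm{diag}(h_1,h_2)$, the ratio $p(z_N+Hz')/p(z_N)$ tends to $1$ for each $z'$. By log-concavity it is at most $e^{|z'|}$ for large $N$. Dominated convergence gives $\mu\to x$ and

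$$\mathbb E_{z_N}e^{-t(D_1-1)}=\Big(1-\frac{\lambda(z_N)}{2\pi N}\int\big(1-e^{-te^{-|z'|^2/2}}\big)\frac{p(z_N+Hz')}{p(z_N)}\,dz'\Big)^{N-1}\to e^{-x\operatorname{Ein}(t)} .$$

Since $1/D_1=\int_0^\infty e^{-tD_1}dt$ and $x\int_0^\infty\operatorname{Ein}'(t)e^{-x\operatorname{Ein}(t)}dt=1$,

$$1-\mathbb E_{z_N}\omega\to\Psi(x):=x\int_0^\infty\big(\operatorname{Ein}'(t)-e^{-t}\big)e^{-x\operatorname{Ein}(t)}\,dt .$$

The function $\Psi$ is continuous, so $1-\mathbb E_z\omega-\Psi(\lambda(z))\to0$ uniformly on $\{1/L\le\lambda\le L\}$. Letting $L\to\infty$ with the help of (B.2) and (B.6), and then using Tonelli's theorem, we find

$$\frac{\int q\,(1-\mathbb E_z\omega)\,dz}{F(1/\nu)}\to a\int_0^\infty\Psi(x)x^{a-1}dx=a\,\Gamma(1+a)\int_0^\infty\frac{\operatorname{Ein}'(t)-e^{-t}}{\operatorname{Ein}(t)^{1+a}}\,dt .$$

With (B.5) and $\nu p(0)=n/\sqrt{1-\rho^2}$, this proves (B.7).

**Step 4: the mean of $\hat M$.** We have

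$$\mathbb E\hat M=\int w-\int w\,(1-\mathbb E_z\omega)+\int w\,\mathbb E_z(\xi-1)\omega .$$

Because $\int e^{-|z|^2/4}(1+\lambda)^{-1}dz\to0$, (B.1) allows us to replace $w$ and $\bar q$ by $q$ in the second integral and in the integrated bound (B.4), at a cost $o(b^2)$. Since $\eta\to0$, (B.6) and (B.7) give

$$\mathbb E\hat M=1-\int qG-2B\epsilon_n+o(b^2+\epsilon_n).\tag{B.8}$$

**Step 5: the mean of $\hat\delta_i^+$.** Let $\psi(x)=(1-x)_+$ and $\zeta=\xi\omega$. We compare $\mathbb E_z\psi(\bar r\zeta)$ with $\psi(\bar r)$. The set $\{\lambda<1\}$ has $P$-measure $O(1/n)$, so consider $\lambda\ge1$.

If $\bar r>2$, the difference is at most $\mathbb P_z(\zeta<1/2)\le C/\lambda$. If $\bar r\le2$, linearize $\psi$ at $\bar r$. The remainder is at most $2|\zeta-1|$, and it vanishes unless $2|\zeta-1|\ge|1-\bar r|$. By (B.3), in both cases

$$|\mathbb E_z\psi(\bar r\zeta)-\psi(\bar r)|\le\frac C\lambda\Big(1+\min\big(\sqrt\lambda,\,|1-\bar r|^{-1}\big)\Big).$$

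Using $p/\lambda=1/\nu$, $\lambda\le Cn$ and $|1-\bar r|^{-1}\le1+|\ln\bar r|^{-1}$, we obtain

$$\Big|\mathbb E\hat\delta_i^+-\int(p-w)_+\Big|\le\frac Cn+\frac Cn\int_{|z|\le C\sqrt{\ln n}}\Big(1+\min\big(\sqrt n,|\ln\bar r|^{-1}\big)\Big)dz .$$

The function $\ln\bar r$ is a constant plus a quadratic form that converges to a nondegenerate indefinite one. After a linear change of variables with bounded distortion, it becomes $c'+z_1z_2$ for a constant $c'$. The integral of the minimum in $z_2$ is at most $C\min(\sqrt{n\ln n},\,\ln n/|z_1|)$. Integrating in $z_1$ then gives $O((\ln n)^2)$.

The set $\{p=q\}$ has zero area, so (B.1) and dominated convergence yield

$$\mathbb E\hat\delta_i^+=\delta_i+\int_{\{p>q\}}qG+o(b^2)+O\big((\ln n)^2/n\big).\tag{B.9}$$

Now combine (2), (B.8) and (B.9). Since $q\chi$ and $p$ are symmetric in $(x,y)$,

$$\mathbb E\hat\delta_i^{SL}-\delta_i=\frac12\int q\chi G-B\epsilon_n+o(e_N)=-e_N(1+o(1)).\tag{B.10}$$

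**Step 6: fluctuations and data-driven bandwidths.** Relations (B.9) and (B.10) hold along every bandwidth sequence allowed in the proposition. They therefore hold almost surely along the selected one. In particular, (B.9) and Lemma 6 prove (4).

Fix $\beta$ with $a<\beta<\min(1,2a)$. We have $R_1=\nu\bar q\xi/D_1$ and $\|\bar q\xi\|_4\le C(\bar q+1/(Nh))$. For all sufficiently small bandwidths, this gives

$$\frac{\mathbb ER_1^2}N\le Ch_1h_2\int\frac\lambda{(1+\lambda)^2}\Big(\bar q^2+\frac1{(Nh)^2}\Big)dz\le Ch_1h_2\Big(n^{-\beta}+\frac1{(Nh)^2}\Big).\tag{B.11}$$

Here we used $\lambda(1+\lambda)^{-2}\le\lambda^{-\beta}$, the bound $\int\lambda(1+\lambda)^{-2}dz\le1/p(0)$, and the bound $\int\bar q^2p^{-\beta}\le C$, which holds because $\beta<2a$.

Let $\mathcal H_N$ be the set of bandwidth triples that are below a small constant and satisfy $n\ge2$ and $h\ge h_1h_2$. The selected bandwidths lie in $\mathcal H_N\subset[1/N,1]^3$ for large $N$. In logarithmic coordinates, $\mathcal H_N$ is covered by $O((\ln N)^3)$ unit cubes that meet it. On each cube, the bandwidths vary by bounded factors and $Nh\ge cn$.

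A smooth function $W$ on a unit cube satisfies $\sup|W|\le\sum_{\alpha\in\{0,1\}^3}\int|\partial^\alpha W|$, by iterating the one-dimensional inequality. Apply this to $W=\hat M-\mathbb E\hat M$. Lemma 6 and (B.11) give

$$\mathbb E\sup_{\mathcal H_N}\frac{(\hat M-\mathbb E\hat M)^2}{h_1h_2\,n^{-\beta}}\le\ell_N .$$

Choose $\gamma'\in(0,1)$ with $a(1+\gamma')<\beta-\gamma'$. On $\mathcal H_N$,

$$(b^2+\epsilon_n)^2\ge(h_1h_2)^{1-\gamma'}\epsilon_n^{1+\gamma'}\ge cN^{\gamma'}h_1h_2\,n^{-\beta}\ge cN^{\gamma'-1}.$$

Hence $|\hat M-\mathbb E\hat M|/(b^2+\epsilon_n)\to0$ in probability, uniformly on $\mathcal H_N$. The same holds for $\hat\delta_i^+$ by Lemma 6. With (2) and (B.10), this proves (3). For deterministic bandwidths, the same bounds give a standard deviation $O(N^{-\gamma}e_N)$ for every $\gamma<\gamma'/2$. ∎
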